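\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{Exact Sampling Rate and Bit Rate Tradeoffs for Gaussian Power Spectral Density Estimation from Short-Memory Front Ends}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the powers in $K$ subbands of a band-limited stationary Gaussian signal can be estimated when the acquisition front end takes, on average, $\rho$ linear measurements and delivers $R$ bits per Nyquist interval.
The front end may be nonlinear, time varying and adaptive, and may share randomness with the receiver, but its memory must be small compared with $K$.
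Accuracy is the minimax relative mean squared error over a smoothness class of positive spectra, as first the observation time and then $K$ grow.
We show that the best efficiency relative to unquantized Nyquist sampling is $\rho\Lambda(R/\rho)$, where $\Lambda$ is the least concave majorant of $(1-2^{-2R})^2$.
A bit is thus worth at most $0.5646$ Nyquist samples, and the optimum is reached at about $0.906$ bits per sample.
If the front end must take point samples at data-independent times with local density at most $\rho$, and the class includes the spectra near white noise, the best efficiency is $\rho^2\Lambda(R/\rho)$.
Multi-coset sampling with vector quantization and time sharing approaches both limits.
The memory condition is needed: with a buffer much longer than $K$, efficiency $\rho$ is approached at every positive bit rate.
\end{abstract}

\section{Introduction}
Sub-Nyquist spectrum estimation rests on the observation that a power spectral density (PSD) is a much smaller object than the signal it describes.
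A front end that keeps too little data to reconstruct the signal can still keep enough to estimate its PSD.
The standard example is the multi-coset (MC) sampler, which retains the samples at $q$ fixed offsets in every block of $L$ Nyquist intervals.
Lexa, Davies and Thompson~\cite{lexa} used it to estimate the average power in each of a set of subbands.
They showed that the sampling rate $q/L$ can be arbitrarily small, and they studied the tradeoffs among resolution, complexity and sampling rate, as well as the statistical efficiency of their estimator.

A low rate is paid for with observation time.
The efficiency of an estimator for a given sampler does not tell us whether that price is necessary, because another front end might do better.
It could choose its measurements in response to the signal, or process them nonlinearly and report only what matters for the spectrum.
Moreover, a real front end delivers bits, and their rate can be as limiting as the rate of the samples.

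In this paper, we optimize over the front end and the estimator together.
Some limit on complexity is needed, since otherwise the front end could compute the estimate itself.
We require that it buffer samples in blocks of length $L$ and carry at most $M$ bits from one block to the next, with $L+M$ small compared with the number $K$ of subbands.
In other words, the device is too small to hold the spectrum that it helps to measure.
Quantized MC samplers, finite impulse response filter banks, vector quantizers, event-triggered samplers and finite-precision sigma--delta loops all have this form.

For Gaussian signals, the answer is governed by one function.
Let $x_*\approx1.2564$ be the positive root of $e^x=1+2x$, and put
\begin{equation}\label{eq:Lambda}
R_*=\frac{x_*}{2\ln2},\qquad
c_*=\frac{(1-2^{-2R_*})^2}{R_*},\qquad
\Lambda(R)=\begin{cases}c_*R,&R\le R_*,\\(1-2^{-2R})^2,&R\ge R_*.\end{cases}
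\end{equation}
Numerically, $R_*\approx0.906$ and $c_*\approx0.5646$.
The line $c_*R$ is the tangent from the origin to $(1-2^{-2R})^2$, so $\Lambda$ is the least concave majorant of that curve.
The factor $1-2^{-2R}$ is the fraction of the power of white Gaussian noise that can be reconstructed from $R$ bits per sample.
It appears because, at fine resolution, a short-memory front end conveys information about the spectrum essentially only by describing the waveform.
It is squared because a correlation involves two parts of the waveform, each of which must be described.

\subsection{Related work}
PSD estimation from sub-Nyquist samples is developed in~\cite{lexa,ariananda} and surveyed in~\cite{romero}.
Estimators that average the available products at each lag go back to Jones~\cite{jones} and Parzen~\cite{parzen}, and ours is of this type.
For unquantized, nonadaptive sampling at density $\rho$, a loss of order $\rho^2$ is well known; see, for example,~\cite{azizyan}.
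Quantized spectrum estimation has been studied for particular architectures, among them the hard limiter~\cite{vanvleck,weinreb}, one-bit power measurements~\cite{mehanna} and one-bit sparse rulers~\cite{cheng}.
Kipnis et al.~\cite{kipnis} treat sampling rate and bit rate jointly, with waveform reconstruction as the goal.
Compression that is optimal for reconstruction need not be optimal for inference~\cite{weiss}, so their converse does not apply here.

The closest work concerns the estimation of a single correlation coefficient from two separately compressed sequences.
Zhang and Berger~\cite{zhang} used a Gaussian test channel at each terminal, which produces a product of two factors of the form $1-2^{-2R}$.
Our construction uses the same idea.
Hadar et al.~\cite{hadar} found the optimal constant when the terminals interact: each bit is then worth $2\ln2$ sample pairs.
Our front ends also see all earlier messages.
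The difference is that each block takes part in many more correlations than it has samples, and we show that this makes the interaction asymptotically useless.

We use several known tools.
Bounding the Fisher information of a message through the conditional mean of the score is the method of Barnes, Han and \"Ozg\"ur~\cite{barnes}.
Revealing the state of a streaming device at intervals is a standard reduction; see, for example,~\cite{dagan}.
Our quantizer is the Poisson representation of Li and El Gamal~\cite{li}.

\subsection{Main contribution}
The main contribution is the exact tradeoff among sampling rate, bit rate and minimax accuracy for Gaussian PSD estimation, in the limit of long observation and of resolution that is fine compared with the memory.
The optimal efficiency is $\rho\Lambda(R/\rho)$ for general front ends.
It is $\rho^2\Lambda(R/\rho)$ for point samplers with data-independent times and local density $\rho$, over classes that surround white noise.
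The key new step is Lemma~\ref{lem:info}, which bounds the spectral information retained by an arbitrary sequential device in terms of how well it allows the waveform to be reconstructed.
We also show that the bit rate ceases to matter when the buffer is much longer than $K$.

\section{An information bound for short-memory front ends}\label{sect:info}
In this section, we define the problem and analyze a front end whose input is white noise.
The resulting bounds are the basis for the tradeoffs in Section~\ref{sect:trade}.

\subsection{Signals and front ends}
Let $x_t$, $t\in\mathbb Z$, be the Nyquist rate samples of a real, zero-mean, stationary Gaussian process.
Its PSD $\phi$ is an even function on the circle $[-\frac12,\frac12)$, and $\E x_tx_s=\widehat\phi(t-s)$, where $\widehat\phi(r)$ denotes a Fourier coefficient.
We write $\B T(a)$ for the Toeplitz matrix $(\widehat a(t-s))$, with a subscript for its size when needed.
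The Frobenius norm is $\norm\cdot_F$, and $\log$ is to base two.

For $j=1,\dots,K$, define
\[
\mathcal B_j=\Big\{f:\frac{j-1}{2K}\le|f|<\frac j{2K}\Big\},\qquad g_j=K1_{\mathcal B_j},\qquad v_j=\int g_j\phi .
\]
The $v_j$ are the levels of the piecewise constant approximation to $\phi$, and we wish to estimate them.
With $\sinc u=\sin(\pi u)/(\pi u)$, we have
\begin{equation}\label{eq:ghat}
\widehat g_j(r)=\cos\big(\pi r(j-\tfrac12)/K\big)\sinc(r/2K),\qquad \sum_r\widehat g_j(r)^2=K.
\end{equation}
Suppose that $\mathbb Z$ is partitioned into intervals of length $\ell$, and that weights $d_r\in[0,1]$ sum to at most $\gamma\ell$ on each interval, where $\gamma\le1$.
Since $\sum_r\sinc^2(r/2K)=2K$ and $\sinc^2$ has bounded variation,
\begin{equation}\label{eq:bv}
\sum_rd_r\sinc^2(r/2K)\le2\gamma K+O(\ell).
\end{equation}

A \emph{front end} processes $n$ Nyquist intervals in blocks of length $L$.
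It shares with the receiver a random variable $U$ that is independent of the signal.
At block $k$ it knows $U$, all its earlier messages, and a state of $M$ bits.
It takes finitely many linear measurements of the samples in blocks $k-1$ and $k$.
Each measurement, and the decision to stop, may depend on the results so far.
It then emits a message $Y_k$ from a countable alphabet, updates its state, and forgets the results.
All these rules are arbitrary measurable functions, and they may depend on $k$, $K$ and $n$.
The receiver computes estimates $\widetilde v_j$ from $U$ and $Y=(Y_1,Y_2,\dots)$.

Fix a class $\Phi$ of spectra.
The front end has \emph{sampling rate} $\rho\in(0,1]$ and \emph{bit rate} $R>0$ if, for all large $n$ and every $\phi\in\Phi$, the expected number of measurements is at most $\rho n$ and the entropy $H(Y\mid U)$ is at most $Rn$.
The value $R=\infty$ means that real-valued messages are allowed, and we put $\Lambda(\infty)=1$.

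A front end is a \emph{point sampler} if its measurements are individual samples of the current block, at most $\rho L$ of them in every block.
Its times are \emph{data independent} if they are determined by $U$.
An MC sampler with $q\le\rho L$ channels, followed by any encoder with the stated memory, is of this kind.

The \emph{efficiency} of a front end and estimator is
\begin{equation}\label{eq:eff}
\eta_n=\frac{2K}{n}\bigg/\sup_{\phi\in\Phi}\frac1K\sum_{j=1}^K\E\Big(\frac{\widetilde v_j}{v_j}-1\Big)^2 .
\end{equation}
The numerator is the fine-resolution relative variance of the integrated periodogram of all $n$ unquantized samples.
Thus $1/\eta_n$ is the factor by which the observation must be lengthened.

Throughout, $\Phi$ consists of even, strictly positive, continuous functions and is compact in the uniform norm.
We say that $\Phi$ \emph{surrounds} $\phi_0$ if, for each degree $D$, it contains $\phi_0/(1-h)$ for all sufficiently small real even trigonometric polynomials $h$ of degree at most $D$.
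For example, if $a>1$, the $a$-Lipschitz spectra with values in $[1/a,a]$ surround white noise.
Autoregressive spectra are uniformly dense, so every uniform neighborhood of a positive continuous spectrum contains a class that surrounds an autoregressive one.

\subsection{Information about the spectrum}
Let $h_j$ be the Fej\'er mean of degree $D$ of $\sqrt K1_{\mathcal B_j}$.
These functions will be the directions in which the spectrum is perturbed.
They are nonnegative and sum to $\sqrt K$, so $\sum_jh_j^2\le K$.
Define the infinite matrix
\[
Q(r,r')=\sum_j\widehat h_j(r)\widehat h_j(r').
\]
It is an orthogonal projection of rank $K$, multiplied on both sides by the same diagonal contraction.
Hence
\begin{equation}\label{eq:Q}
0\preceq Q\preceq I,\qquad \norm Q_F^2\le\tr Q\le K.
\end{equation}

Let $\B w=(\B w_1,\dots,\B w_m)$ be a standard Gaussian vector of length $B=m\ell$, divided into \emph{segments} of length $\ell\le K$.
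Let $\Y_0$ be data independent of $\B w$, and let $\Y_k$ consist of $\Y_{k-1}$ together with an arbitrary function of $(\Y_{k-1},\B w_k)$.
The best reconstruction of segment $k$ and its conditional covariance are
\[
\B z_k=\E[\B w_k\mid\Y_k],\qquad \B C_k=\E[\B z_k\B z_k^T\mid\Y_{k-1}].
\]
Note that $\E[\B z_k\mid\Y_{k-1}]=0$ and $0\preceq\B C_k\preceq\B I$.

Put $\B H_j=\B T_B(h_j)$, and let $\B H_j^{kl}$ be its $\ell\times\ell$ submatrices.
The score of $\B w$ in direction $h_j$ is
\begin{equation}\label{eq:score}
S_j=\tfrac12\big(\B w^T\B H_j\B w-\tr\B H_j\big),
\end{equation}
and the Fisher information retained in $\Y_m$ is the second moment of $\E[S_j\mid\Y_m]$.
To bound it, define
\[
\Psi_{kl}(\B X)=\sum_j\B H_j^{kl}\B X(\B H_j^{kl})^T,\qquad
\mathcal J=\sum_{k\ne l}\tr\big(\B C_k\Psi_{kl}(\B C_l)\big).
\]
The maps $\Psi_{kl}$ preserve the semidefinite order, and the summand of $\mathcal J$ is symmetric in $k$ and $l$.

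\begin{lemma}\label{lem:info}
For every such sequence $\Y_0,\dots,\Y_m$,
\[
\sum_{j=1}^K\E\big(\E[S_j\mid\Y_m]\big)^2\le\tfrac12\E\mathcal J+5B\sqrt{\ell K}.
\]
\end{lemma}

The corresponding sum for the uncompressed data is about $BK/2$, so the last term is negligible when $\ell\ll K$.
The difficulty is that $\B C_k$ can be chosen after the earlier reconstructions are known, and could be aligned with them.
The proof shows that it cannot be aligned for many subbands at once.

\begin{proof}
The joint law of $\B w$ and the data is a product over $k$ of kernels that involve only $\B w_k$ and $\Y_k$.
Given $\Y_m$, the segments are therefore independent, with means $\B z_k$.

Write $S_j=S_j'+S_j''$, where $S_j'$ collects the products from different segments.
Since $Q(r,r)\le1$ and $\tr Q\le K$,
\[
\sum_j\E(S_j'')^2\le B\ell/2,\qquad \sum_j\E(S_j')^2\le BK/2.
\]
By the Cauchy--Schwarz inequality, replacing $S_j$ by $S_j'$ in the lemma costs at most $B\sqrt{\ell K}+B\ell/2\le\frac32B\sqrt{\ell K}$.

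Now $\E[S_j'\mid\Y_m]=\sum_k\B z_k^T\B a_{jk}$, where $\B a_{jk}=\sum_{l<k}\B H_j^{kl}\B z_l$ is determined by $\Y_{k-1}$.
The terms are martingale differences, so
\begin{equation}\label{eq:mart}
\sum_j\E\big(\E[S_j'\mid\Y_m]\big)^2=\sum_k\E\tr(\B C_k\B\Gamma_k),\qquad \B\Gamma_k=\sum_j\B a_{jk}\B a_{jk}^T.
\end{equation}
Decompose
\[
\B\Gamma_k=\sum_{l<k}\Psi_{kl}(\B C_l)+\B F_k+\B G_k,\qquad \B F_k=\sum_{l<k}\Psi_{kl}(\B z_l\B z_l^T-\B C_l).
\]
The $(t,t')$ entry of $\B G_k$ is $\sum Q(t-s,t'-s')z_sz_{s'}$, summed over times $s,s'$ in two different segments before $k$.
By conditional independence, it is the conditional mean of the same sum with $w_sw_{s'}$ in place of $z_sz_{s'}$.
Its second moment is thus at most $2\norm Q_F^2$, and $\E\norm{\B G_k}_F^2\le2K\ell^2$.

The terms of $\B F_k$ are martingale differences.
Also, $0\preceq\B z_l\B z_l^T\preceq\E[\B w_l\B w_l^T\mid\Y_l]$, and the Frobenius norm is monotone on positive semidefinite matrices.
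Jensen's inequality and the variance formula for Gaussian quadratic forms give
\[
\E\norm{\B F_k}_F^2\le\sum_{l<k}\E\norm{\Psi_{kl}(\B w_l\B w_l^T)}_F^2\le\sum_{l<k}\norm{\Psi_{kl}(\B I)}_F^2+2K\ell^2 .
\]
The matrix $\Psi_{kl}(\B I)$ is a sum of $\ell$ principal submatrices of $Q$, so $\Psi_{kl}(\B I)\preceq\ell\B I$.
Furthermore, $\sum_l\tr\Psi_{kl}(\B I)\le\ell\tr Q$.
It follows that $\E\norm{\B F_k}_F^2\le3K\ell^2$.

However $\B C_k$ depends on the past, $\norm{\B C_k}_F\le\sqrt\ell$.
Thus $\B F_k$ and $\B G_k$ contribute at most $(\sqrt2+\sqrt3)B\sqrt{\ell K}$ to~\eqref{eq:mart}.
The remaining terms sum to $\frac12\E\mathcal J$, and $\frac32+\sqrt2+\sqrt3<5$.
\end{proof}

The next lemma separates the two factors in $\mathcal J$.

\begin{lemma}\label{lem:J}
We always have $\mathcal J\le K\sum_k\tr\B C_k^2$.
If $\B C_k\preceq\B D_k\preceq\B I$ for diagonal matrices $\B D_k$ of trace at most $\rho\ell$, then
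\[
\mathcal J\le(\rho K+O(\ell))\sum_k\tr\B C_k.
\]
If these $\B D_k$ are projections, then $\tr\B C_k$ can be replaced by $\tr\B C_k^2$.
The implied constant is absolute.
\end{lemma}

\begin{proof}
For any $\B H$,
\begin{equation}\label{eq:amgm}
\tr(\B C_k\B H\B C_l\B H^T)\le\tfrac12\norm{\B C_k\B H}_F^2+\tfrac12\norm{\B H\B C_l}_F^2 .
\end{equation}
Hence $\mathcal J\le\sum_k\tr\big(\B C_k^2\sum_l\Psi_{kl}(\B I)\big)$.
The inner sum is a principal submatrix of $\sum_j\B H_j^2\preceq\B T(\sum_jh_j^2)\preceq K\B I$.
This proves the first claim.

In the second case, $\mathcal J\le\sum_k\tr\big(\B C_k\sum_l\Psi_{kl}(\B D_l)\big)$ by monotonicity.
In the third, $\B C_k=\B D_k\B C_k\B D_k$, and~\eqref{eq:amgm} with $\B H=\B D_k\B H_j^{kl}\B D_l$ gives the same bound with $\B C_k^2$.
It remains to show that $\sum_l\Psi_{kl}(\B D_l)\preceq(\rho K+O(\ell))\B I$.

By~\eqref{eq:ghat},
\[
Q(r,r')=\tfrac12a_ra_{r'}\big(\sigma(r-r')+\sigma(r+r')\big),
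\]
where $|a_r|\le|\sinc(r/2K)|$, and $\sigma(u)$ equals $(-1)^{u/2K}$ if $2K$ divides $u$ and is zero otherwise.
The $(t,t')$ entry of our matrix is $\sum_sd_sQ(t-s,t'-s)$, where the $d_s$ are the diagonal entries of the $\B D_l$.
Since $|t-t'|<K$, the first term of $Q$ contributes a diagonal matrix, which is at most $(\rho K+O(\ell))\B I$ by~\eqref{eq:bv}.
The second term confines $s$ to one residue class modulo $K$.
It contributes $O(1)$ to each entry and $O(\ell)$ to the operator norm.
\end{proof}

\subsection{The cost of reconstruction}
We next bound $\B C_k$ in terms of the measurements and bits spent on one segment.
Put
\[
F_1(a,h)=a(1-2^{-2h/a}),\qquad F_2(a,h)=a\Lambda(h/a),
\]
with value zero at $a=0$.
Both functions are continuous, concave, homogeneous of degree one and nondecreasing in each argument.
Both are Lipschitz in $h$ with constant at most $2$.

\begin{lemma}\label{lem:cost}
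Let $Z$ be a function of the results of $N$ adaptively chosen linear measurements of a standard Gaussian vector $\B w$, where $N$ is a stopping time.
Let $\B C$ be the covariance of $\E[\B w\mid Z]$.
If $\E N\le a$ and $H(Z)\le h\le\infty$, then
\[
\tr\B C\le F_1(a,h),\qquad \tr\B C^2\le F_2(a,h).
\]
If the measurements are coordinates of $\B w$, then $\B C$ is bounded by the diagonal matrix of the probabilities that each coordinate is read.
\end{lemma}

\begin{proof}
Write $\mathsf r(u)=-\frac12\log(1-u)$, and let $u_i\in[0,1]$ be the eigenvalues of $\B C$.
The reconstruction error has covariance $\B I-\B C$.
The Gaussian maximum entropy bound therefore gives
\begin{equation}\label{eq:rd}
\sum_i\mathsf r(u_i)\le I(\B w;Z)\le h .
\end{equation}

Orthonormalize the measurement vectors as they are chosen, discarding dependent ones.
After the stopping time, complete them to an orthonormal basis $\B e_1,\B e_2,\dots$.
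The results $y_i=\B e_i^T\B w$ are independent standard Gaussians, and $\B e_i$ is a function of $y_{<i}$.
Put $m_i=\E[y_i\mid y_{<i},Z]$ and $b_i=\E[m_i^2\mid y_{<i}]$.
Both vanish when $N<i$.
Since $\E[\B w\mid Z]=\E[\sum_im_i\B e_i\mid Z]$, we have $\tr\B C\le\sum_i\E b_i$.
The scalar case of~\eqref{eq:rd} and the chain rule give
\[
\sum_i\E\,\mathsf r(b_i)\le\sum_iI(y_i;Z\mid y_{<i})\le h.
\]
The events $\{N\ge i\}$ have total probability at most $a$, and $\mathsf r^{-1}$ is concave.
Jensen's inequality yields $\tr\B C\le F_1(a,h)$.
If $h=\infty$, this also proves the second bound.

For finite $h$, let $s(u)=\mathsf r(u)/u$.
Its power series shows that $s$ is increasing and convex, and that $s(u)/u$ is strictly convex.
The minimum of $s(u)/u$ is $1/c_*$, attained at $u_*=1-2^{-2R_*}$.
Thus $u^2\le c_*\mathsf r(u)$, and~\eqref{eq:rd} gives $\tr\B C^2\le c_*h$.
This settles the case $h/a\le R_*$.

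Otherwise put $u_0=1-2^{-2h/a}>u_*$.
The tangent to $s$ at $u_0$ gives $u\le\alpha+\alpha's(u)$, with equality at $u_0$, where $\alpha'=1/s'(u_0)>0$ and $\alpha=u_0-s(u_0)/s'(u_0)$.
We have $\alpha\ge0$ because $s(u)/u$ is increasing at $u_0$.
Multiplying by $u$ and summing over the eigenvalues, we obtain
\[
\tr\B C^2\le\alpha\tr\B C+\alpha'h\le a\big(\alpha u_0+\alpha'\mathsf r(u_0)\big)=au_0^2=F_2(a,h).
\]

Finally, $\E[\B w\mid Z]$ is a conditional mean of $\sum_{i\le N}y_i\B e_i$, whose covariance is $\E\sum_{i\le N}\B e_i\B e_i^T$.
For coordinate measurements this is the stated diagonal matrix.
\end{proof}

\section{Optimal tradeoffs and a multi-coset estimator}\label{sect:trade}
The preceding lemmas concern Fisher information at one spectrum.
In this section, we state the resulting limits for all estimators and construct a system that meets them.

\subsection{Tradeoffs in the short-memory case}
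\begin{theorem}\label{thm:converse}
Suppose that $\Phi$ surrounds an autoregressive spectrum $\phi_0$ of order $p_0$, and that $\mu=L+M+p_0+1\le K/8$.
There is an absolute constant $c_0$ such that, with $\Delta=c_0(\mu/K)^{1/3}$, every front end with rates $(\rho,R)$ and every estimator satisfy
\begin{equation}\label{eq:general}
\limsup_{n\to\infty}\eta_n\le\rho\Lambda(R/\rho)+\Delta.
\end{equation}
If $\phi_0$ is white and the front end is a point sampler, then
\begin{align}
\limsup_{n\to\infty}\eta_n&\le\rho^2\Lambda(R/\rho)+\Delta&&\text{for data-independent times},\label{eq:point}\\
\limsup_{n\to\infty}\eta_n&\le\rho^2(1-2^{-2R/\rho})+\Delta&&\text{for adaptive times}.\label{eq:adaptive}
\end{align}
\end{theorem}

The estimators need not be unbiased.
The class $\Phi$ may be arbitrarily small, so knowing the spectrum in advance to any fixed accuracy does not improve~\eqref{eq:general}.
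The proof, given in the Appendix, transfers Lemmas~\ref{lem:info}--\ref{lem:cost} to a neighborhood of $\phi_0$.

\subsection{Proposed estimator}\label{sect:estimator}
\begin{theorem}\label{thm:achieve}
Given $\Phi$, $\rho$, $R$ and $\eps>0$, there is a block length $L$ such that, for all sufficiently large $K$, some front end with $M=0$ and rates $(\rho,R)$ admits an estimator with
\[
\liminf_{n\to\infty}\eta_n\ge\rho\Lambda(R/\rho)-\eps .
\]
The same holds for point samplers with data-independent times, with $\rho^2\Lambda(R/\rho)$ in place of $\rho\Lambda(R/\rho)$.
\end{theorem}

The front end is an MC sampler of density at most $\gamma$, followed by a vector quantizer with about $\beta$ bits per sample.
It runs for a fraction $\tau$ of the observation interval and is idle afterwards.
We show that its rates are at most $\tau\gamma$ and $\tau\gamma(\beta+O(\eps))$, and that
\begin{equation}\label{eq:achieved}
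\liminf_{n\to\infty}\eta_n\ge\tau\gamma^2(1-2^{-2\beta})^2(1-O(\eps)).
\end{equation}
Here and in Section~\ref{sect:analysis}, implied constants depend only on $\Phi$, $\gamma$ and $\beta$.

This suffices for the theorem.
We may assume that $R$ is finite.
For the first claim, take $\gamma=1$ and $\tau=\min(\rho,R/R_*)$.
For the second, take $\gamma=\rho$ and $\tau=\min(1,R/(\rho R_*))$.
In both cases, take $\beta$ slightly below $R/(\tau\gamma)$ and then take $\eps$ small.

\textbf{Sampling pattern.}
Choose $G\ge\eps^{-2}$ and $\mathcal D\subset\mathbb Z/G\mathbb Z$ such that
\[
|\mathcal D|\le\gamma G,\qquad \big||\mathcal D\cap(\mathcal D+i)|/G-\gamma^2\big|\le\eps\gamma^2\quad(i\ne0).
\]
For large $G$, independent selection with probability $\gamma(1-\eps/4)$ produces such a set, by the bounded differences inequality and a union bound.
Divide each block of length $L=Gb$ into $G$ \emph{slots} of length $b$, and sample the slots indexed by $\mathcal D$.
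The integer $b$ is large in terms of $\eps$ and $\Phi$, but does not depend on $K$ or $n$.

Let $\xi_t$ be the indicator of the sampling times, and let $p(r)$ be the average of $\xi_t\xi_{t+r}$ over a period.
The function $p$ interpolates the overlaps $|\mathcal D\cap(\mathcal D+i)|/G$ linearly.
Thus $p(r)\ge(1-\eps)\gamma^2$ for all $r$, and $p(r)\le(1+\eps)\gamma^2$ except for at most $2b$ lags in each period.

\textbf{Quantizer.}
We recall the construction of~\cite{li}.
Suppose that the front end wants the receiver to obtain a draw from a law $P$ that has a positive density $f$ with respect to a reference law $P_0$ known to both.
The shared randomness supplies unit rate Poisson arrival times $T_1<T_2<\cdots$ and independent $V_i\sim P_0$.
The front end sends $J=\arg\min_iT_i/f(V_i)$.

The points $(T_i/f(V_i),V_i)$ form a Poisson process with intensity $ds\times P$.
So $V_J\sim P$, and $T_J/f(V_J)$ is an independent unit exponential.
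Given $(T_J,V_J)$, the expected number of earlier arrivals is at most $T_J$.
Hence $\E[J\mid V_J]\le1+f(V_J)$, and Jensen's inequality gives
\begin{equation}\label{eq:pfr}
\E\log J\le\E_P\log f+\E_P\log(1+1/f)\le\mathrm{KL}(P\Vert P_0)+1 .
\end{equation}
Comparison with the distribution proportional to $i^{-1-\eps}$ shows that every positive integer variable satisfies
\begin{equation}\label{eq:zipf}
H(J)\le(1+\eps)\E\log J+\log(1+1/\eps).
\end{equation}

Put $c=1/(2^{2\beta}-1)$.
Given a nominal spectrum $\psi$, we encode each sampled slot $\B x_0\in\mathbb R^b$ in this way, with fresh shared randomness and
\[
P=\mathcal N(\B x_0,c\B T_b(\psi)),\qquad P_0=\mathcal N(0,(1+c)\B T_b(\psi)).
\]
The receiver obtains $\B x_0$ plus noise that is exactly Gaussian, with known covariance $c\B T_b(\psi)$.

\textbf{Nominal spectrum.}
By compactness, two members of $\Phi$ are within a factor $1+\eps$ of each other whenever a sufficiently long initial list of their autocovariances agree sufficiently closely.
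Use $\psi\equiv1$ in the first $\lceil\sqrt n\rceil$ blocks, and estimate that list by averaging received products and subtracting the noise covariance.
These estimates are unbiased, and their variances tend to zero uniformly on $\Phi$.
From then on, let $\psi$ be the best match in a sufficiently fine finite subset of $\Phi$.
Both sides can compute it from the messages, and
\begin{equation}\label{eq:pilot}
\phi/(1+\eps)\le\psi\le(1+\eps)\phi
\end{equation}
with probability tending to one, uniformly on $\Phi$.
This initial phase uses $o(n)$ samples and bits.

\textbf{Estimate.}
The main phase consists of whole blocks and has length $n'=\tau n-o(n)$.
Let $\B x$ be the signal in this phase, and let $\B y$ be the received vector, with zeros in unsampled positions.
Let $\B N$ be block diagonal with $c\B T_b(\psi)$ on every slot.
Let $n_r$ be the number of ordered pairs of sampling times in this phase with difference $r$.
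The estimator is
\begin{equation}\label{eq:estimator}
\widetilde v_j=\B y^T\B A\B y-\tr(\B A\B N),\qquad
\B A_{t,s}=\begin{cases}\xi_t\xi_s\,\widehat g_j(t-s)/n_{t-s},&|t-s|\le n'/2,\\0,&\text{otherwise}.\end{cases}
\end{equation}
We suppress the dependence of $\B A$ on $j$.

\subsection{Bit rate, bias and variance of the estimator}\label{sect:analysis}
\textbf{Bit rate.}
For one slot,
\[
\mathrm{KL}(P\Vert P_0)=b\beta+\frac{\B x_0^T\B T_b(\psi)^{-1}\B x_0-b}{2(1+c)\ln2}.
\]
On the event~\eqref{eq:pilot}, $\B T_b(\psi)^{-1}\preceq(1+\eps)\B T_b(\phi)^{-1}$.
The complementary event contributes $o(1)$ to the expectation, by the Cauchy--Schwarz inequality.
For large $b$, \eqref{eq:pfr} and~\eqref{eq:zipf} therefore give an entropy of at most $b(\beta+O(\eps))$ per sampled slot, as required.

\textbf{Bias.}
Given the signal and $\psi$, the mean of $\widetilde v_j$ is $\B x^T\B A\B x$.
Hence the bias is $-\sum_{|r|>n'/2}\widehat g_j(r)\widehat\phi(r)$.
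The squared tail of $\widehat g_j$ sums to $O(K^2/n')$, and that of $\widehat\phi$ tends to zero uniformly on $\Phi$.
For fixed $K$, the squared bias is thus $o(1/n)$.

\textbf{Variance.}
Let $\B\Xi=\operatorname{diag}(\xi_t)$ and $\B A_0=\B\Xi\B T(g_j)\B\Xi/(n'\gamma^2)$.
Since $n_r=(n'-|r|)p(r)+O(L)$, dominated convergence gives
\[
n'\norm{\B A-\B A_0}_F^2\to\sum_r\widehat g_j(r)^2p(r)\Big(\frac1{p(r)}-\frac1{\gamma^2}\Big)^2,\qquad
n'\norm{\B A_0}_F^2\to\sum_r\widehat g_j(r)^2\frac{p(r)}{\gamma^4}.
\]
By~\eqref{eq:bv}, the exceptional lags carry $O(K/G+L)$ of the total weight $\sum_r\widehat g_j(r)^2=K$.
For $K\ge L/\eps^2$ and large $n$, it follows that
\begin{equation}\label{eq:A0}
\norm{\B A-\B A_0}_F=O(\eps)\sqrt{K/n'},\qquad \norm{\B A_0}_F\le(1+O(\eps))\gamma^{-1}\sqrt{K/n'}.
\end{equation}

The variance of $\widetilde v_j$ given the signal and $\psi$ is $4\B x^T\B A\B N\B A\B x+2\tr(\B A\B N\B A\B N)$.
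This is increasing in $\B N$.
On the event~\eqref{eq:pilot}, we may therefore replace $\B N$ by the block diagonal matrix $\B N_+$ with blocks $c(1+\eps)\B T_b(\phi)$.
The complementary event contributes $o(\norm{\B A}_F^2)$.
Adding the variance of $\B x^T\B A\B x$ and putting $\B\Sigma=\B T(\phi)+\B N_+$, we obtain
\begin{equation}\label{eq:mse}
\E(\widetilde v_j-v_j)^2\le2\tr(\B A\B\Sigma\B A\B\Sigma)+o(1/n)\le2\norm{\B\Sigma\B A}_F^2+o(1/n).
\end{equation}

We claim that
\begin{equation}\label{eq:commute}
\norm{(\B\Sigma-(1+c)v_j\B I)\,\B\Xi\B T(g_j)}_F=O(\eps)\sqrt{n'K}.
\end{equation}
In $\B\Sigma$, replace $1+\eps$ by $1$, and replace $\phi$ by a trigonometric polynomial $\phi_1$ that is uniformly within $\eps$ of it.
Its degree $d$ can be chosen uniformly on $\Phi$.
These changes cost $O(\eps)\sqrt{n'K}$.
If $t$ is farther than $d$ from both ends of its slot, row $t$ of the resulting matrix is $(1+c)\xi_t$ times row $t$ of $\B T((\phi_1-v_j)g_j)$.
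Its norm is $O(\eps)\sqrt K$ once $K$ is so large that every $\phi\in\Phi$ varies by at most $\eps$ on each subband.
The other rows form a fraction $O(d/b)$ of the total, and each has norm $O(d\sqrt K)$.
Taking $b$ large proves~\eqref{eq:commute}.

Equations~\eqref{eq:A0}--\eqref{eq:commute} give
\[
\E(\widetilde v_j/v_j-1)^2\le(1+O(\eps))\frac{2K(1+c)^2}{n'\gamma^2}
\]
for large $n$, uniformly in $j$ and $\phi$.
Since $1/(1+c)=1-2^{-2\beta}$, this proves~\eqref{eq:achieved} and Theorem~\ref{thm:achieve}.\hfill$\square$

\subsection{Improved tradeoffs in the long-memory case}
A front end with a long buffer can form most of the products in~\eqref{eq:estimator} before it quantizes.

\begin{theorem}\label{thm:long}
Fix $\Phi$, $\rho$ and any $R>0$.
If $K\to\infty$ and $L/K\to\infty$, there are front ends with $M=0$ and rates $(\rho,R)$, and estimators, such that $\liminf_n\eta_n\ge\rho-o(1)$.
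\end{theorem}

\begin{proof}
Read every sample in the first $n'=L\lfloor\rho n/L\rfloor$ intervals, and define $\B A$ by~\eqref{eq:estimator} with $\xi_t\equiv1$.
The preceding calculation, without noise, shows that $\B x^T\B A\B x$ has relative mean squared error at most $(2+o(1))K/n'$.
Split $\B A=\B A^{\rm in}+\B A^{\rm out}$ according to whether the two indices lie in the same block.

Use the quantizer to send each block with white noise of variance $c$, taking $P_0=\mathcal N(0,(1+c)\B I)$.
By~\eqref{eq:pfr} and~\eqref{eq:zipf} with $\eps=1$, this costs $O(L/c+1)$ bits per block, which is below $RL/2$ for a large constant $c$.
Estimate $\B x^T\B A^{\rm out}\B x$ by $\B y^T\B A^{\rm out}\B y$.
The added error has conditional mean zero and variance $O(\norm{\B A^{\rm out}}_F^2)$, and
\[
\lim_{n\to\infty}n'\norm{\B A^{\rm out}}_F^2=\sum_r\widehat g_j(r)^2\min(1,|r|/L)=o(K).
\]

Each block also computes its contribution to $n'\B x^T\B A^{\rm in}\B x$ for each of the $K$ subbands.
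As $n\to\infty$, the matrix of this quadratic form tends to $\B T_L(g_j)$, which is positive semidefinite with trace $L$.
The contribution therefore has second moment $O(L^2)$.
Send it with Gaussian noise of variance $K^2$, taking $P_0=\mathcal N(0,L^2)$.
This costs $O(K\log(L/K))=o(L)$ bits per block in total.
It adds variance $K^2/(Ln')=o(K/n')$ to each estimate.
\end{proof}

For finite $R$ we have $\rho\Lambda(R/\rho)<\rho$.
Theorems~\ref{thm:converse} and~\ref{thm:long} thus place the change of behavior at block lengths of order $K$.

\section{Examples}
The numbers below are the fine-resolution limits given by Theorems~\ref{thm:converse} and~\ref{thm:achieve}, for a class that surrounds white noise.

\subsection{One bit per Nyquist interval}
A hard limiter with white input has $\B C_k=(2/\pi)\B I$.
The bound from Lemmas~\ref{lem:info} and~\ref{lem:J} is then $4/\pi^2\approx0.405$ of the full information, which is the classical figure for the one-bit spectrometer~\cite{weinreb}.
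The optimum at the same bit rate is $\Lambda(1)=9/16$.
No short-memory combination of noise shaping, adaptive thresholds and nonlinear processing can reduce the observation time implied by the classical figure by more than $28\%$.

\subsection{Bits per subband}
Since $\rho\Lambda(R/\rho)\le c_*R$, a small relative root mean square error $\delta$ requires asymptotically at least
\[
nR=\frac{2K}{c_*\delta^2}\approx\frac{3.54\,K}{\delta^2}
\]
bits in total.
This number is approached whenever $R\le\rho R_*$.
Writing down the finished estimate takes only $O(K\log(1/\delta))$ bits, so nearly all of the cost is due to the limited memory.
Also, at a given bit rate $R<R_*$, nothing is gained from an average sampling rate above $R/R_*$.

\subsection{Wideband spectrum sensing}
One of the cognitive radio examples in~\cite{lexa} has a Nyquist rate of $2$ GHz and density $\rho=25/64$.
At this density, the best efficiency of an unquantized point sampler is $\rho^2\approx0.153$.
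By~\eqref{eq:adaptive}, choosing the times in response to the signal does not improve it.
Two bits per sample already give $0.134$.
If the link to the receiver carries $100$ Mb/s, then $R=0.05$.
The optimum is then $c_*\rho R\approx0.011$ for point samplers with data-independent times, and $c_*R\approx0.028$ for general front ends.

\section{Conclusion}
We determined the fine-resolution efficiency of Gaussian PSD estimation under joint constraints on sampling rate and bit rate, for front ends whose memory is small compared with the number of subbands.
Such a front end can do no better than to describe the waveform, and MC sampling with vector quantization and time sharing is asymptotically optimal.
The quantizer establishes what is possible and is not computationally practical.
Two cases remain open.
One is memory comparable with $K$, which includes the choice in~\cite{lexa} of a resolution tied to the sampling period.
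The other is point sampling with adaptive times at finite $R$, where we know only that the optimum lies between $\rho^2\Lambda(R/\rho)$ and $\rho^2(1-2^{-2R/\rho})$, and that it obeys~\eqref{eq:general}.

\section{Appendix}
We prove Theorem~\ref{thm:converse}.
Choose a multiple $\ell$ of $L$ between $\mu^{2/3}K^{1/3}$ and $2\mu^{2/3}K^{1/3}$, so that $\mu\le\ell\le K$.
Both $K$ and $\ell$ remain fixed.
The parameters $D$, $B$, $A$, $\lambda$ and $1/\delta$ introduced below are chosen large, in that order, and then $n\to\infty$.
We write $o(1)$ for a quantity that can be made arbitrarily small in this way, uniformly over front ends, and $o(n)$ for $n$ times such a quantity.

\textbf{A family of spectra.}
For $\theta\in[-\delta,\delta]^K$, let
\[
\phi_\theta=\phi_0\Big/\Big(1-\sum_j\theta_jh_j\Big),
\]
with $h_j$ of degree $D$ as in Section~\ref{sect:info}.
For small $\delta$, these spectra lie in $\Phi$ and are autoregressive of order at most $p_0+D$.
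Let $p\ge p_0+D$ be a multiple of $\ell$.
Since $h_j\to\sqrt K1_{\mathcal B_j}$ in $L^2$ as $D\to\infty$,
\begin{equation}\label{eq:derivative}
v_j(\theta)=(1+o(1))v_j(0),\qquad \partial_jv_j(\theta)=(1+o(1))\sqrt K\,v_j(0).
\end{equation}
Let $w_t$ be the output of the causal whitening filter of $\phi_0$, which has order $p_0$.
Its PSD is $1/(1-\sum_j\theta_jh_j)$.

\textbf{Side information.}
Divide time into segments of length $\ell$, and group these into \emph{frames} of length $B>p$.
The last frame is completed with the front end idle.
Give the receiver the following additional data:
\begin{itemize}
\item the $p$ samples before the first frame and the last $p$ samples of every frame;
\item the state of the front end at the end of every segment;
\item the last $d$ samples of every segment, where $d=L+p_0$ for~\eqref{eq:general} and $d=0$ for~\eqref{eq:point} and~\eqref{eq:adaptive}.
\end{itemize}
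A segment is \emph{ordinary} if it is not part of the last $p$ samples of a frame.
Let $\Y_k$ be everything the receiver has after segment $k$, including $U$, and let $O_i$ be everything it has after frame $i$.
Given $\Y_{k-1}$, the samples in segment $k$ are a known affine function of $\B w_k$.
Hence $\Y_k$ is a function of $(\Y_{k-1},\B w_k)$, and each measurement in the segment amounts to a linear measurement of $\B w_k$.

Let $Z_k$ consist of the messages in segment $k$ and the final state.
Let $N_k$ be the number of measurements in the segment, counting only those that are linearly independent as functionals of $\B w_k$, so that $N_k\le\ell$.
Put $\lambda_k=-\log\Pr_\theta(Z_k\mid\Y_{k-1})$.
Conditioning reduces entropy, so the rate constraints imply
\begin{equation}\label{eq:budget}
\sum_k\E_\theta N_k\le\rho n,\qquad \sum_k\E_\theta\lambda_k\le n(R+M/\ell)+o(n).
\end{equation}
When $R=\infty$, we omit $\lambda_k$ and the overflow rule below.

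\textbf{Reduction to Fisher information.}
Let $S_{ij}^\theta$ be the derivative in $\theta_j$ of the natural logarithm of the density of frame $i$ given the preceding $p$ samples.
These scores, together with that of the initial samples, sum to the full score.
By the Markov property, $\E_\theta[S_{ij}^\theta\mid O_{i-1}]=0$, and given $O_i$ the later observations are independent of frame $i$.
The conditional mean of the full score given all observations therefore has second moment
\begin{equation}\label{eq:chain}
I_j(\theta)=\sum_i\E_\theta\big(\E_\theta[S_{ij}^\theta\mid O_i]\big)^2+o(n).
\end{equation}

Give the $\theta_j$ independent priors with density $\delta^{-1}\cos^2(\pi\theta_j/2\delta)$.
Clipping to the range of $v_j(\theta)$, we may assume that $\widetilde v_j$ is bounded.
Integration by parts shows that the inner product of $\widetilde v_j-v_j(\theta)$ with the sum of the full score and the prior score is $\E\,\partial_jv_j(\theta)$.
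In this identity, the full score can be replaced by its conditional mean.
The Cauchy--Schwarz inequality then gives the van Trees bound~\cite{gill},
\[
\E(\widetilde v_j-v_j(\theta))^2\ge\frac{(\E\,\partial_jv_j(\theta))^2}{\E I_j(\theta)+\pi^2/\delta^2}.
\]
Using~\eqref{eq:derivative} and the convexity of the reciprocal, we find
\begin{equation}\label{eq:vt}
\eta_n\le(1+o(1))\sup_\theta\frac2{nK}\sum_jI_j(\theta)+o(1).
\end{equation}

\textbf{Reduction to white noise.}
Over a long observation, the front end can learn $\theta$ and react to it.
We therefore change the law of only one frame at a time.
Fix $\theta$ and $i$, and let $\mathsf P_i$ be the joint law of $O_i$ and the samples of frame $i$.
Define $\mathsf P_i'$ by keeping the law of $O_{i-1}$ and making two changes.
First, frame $i$ is generated from the preceding $p$ samples with parameter $0$.
Second, at the first segment of the frame with $\lambda_k>\lambda$, the front end reports an overflow symbol in place of $Z_k$, and it is idle for the rest of the frame.
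The samples given as side information are still revealed.
Write $\E'$ for expectation under $\mathsf P_i'$.

Under $\mathsf P_i'$, the $w_t$ in the frame are standard Gaussian and independent of $O_{i-1}$, so Section~\ref{sect:info} applies.
The first change has total variation at most some $\omega(\delta)$ that tends to zero with $\delta$.
This bound does not depend on $i$ or on the front end, because it compares two Gaussian laws of $p+B$ consecutive samples.
By Markov's inequality,
\[
\mathrm{TV}(\mathsf P_i,\mathsf P_i')\le\omega(\delta)+\lambda^{-1}\sum_{k\text{ in frame }i}\E_\theta\lambda_k.
\]

For any variable $X$ with $|X|\le A$,
\[
\E\big(\E[X\mid O_i]\big)^2=\max_{|f|\le A}\E\big[2Xf(O_i)-f(O_i)^2\big].
\]
This quantity changes by at most $4A^2\,\mathrm{TV}(\mathsf P_i,\mathsf P_i')$ between the two laws.
By~\eqref{eq:budget}, these changes sum over frames to $o(n)$.
Take $X$ to be $S_{ij}^0$ clipped at $\pm A$.
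For large $A$ and then small $\delta$, it is arbitrarily close to $S_{ij}^\theta$ in $L^2(\mathsf P_i)$ and to $S_{ij}^0$ in $L^2(\mathsf P_i')$.
These approximations are uniform because they involve only the same two Gaussian laws.
Thus each summand in~\eqref{eq:chain} may be replaced by $\E'(\E'[S_{ij}^0\mid O_i])^2$, at a total cost of $o(n)$.

To first order in $\theta_j$, the predictor of $w_t$ has coefficients $\theta_j\widehat h_j(r)$, and its error variance is $1+\theta_j\widehat h_j(0)$.
Hence
\[
S_{ij}^0=\sum_{t\text{ in frame }i}\Big(\tfrac12\widehat h_j(0)(w_t^2-1)+w_t\sum_{r=1}^D\widehat h_j(r)w_{t-r}\Big).
\]
This differs from~\eqref{eq:score} only by the products that cross the start of the frame.
Their variance does not grow with $B$, so dropping them costs $o(n)$ in total.
Lemma~\ref{lem:info} now gives
\begin{equation}\label{eq:reduced}
\frac2{nK}\sum_jI_j(\theta)\le\frac1{nK}\sum_i\E'\mathcal J_i+10\sqrt{\ell/K}+o(1),
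\end{equation}
where $\mathcal J_i$ is the value of $\mathcal J$ in frame $i$.
The terms of $\mathcal J_i$ that involve a segment that is not ordinary total at most $2pK$.
Since $p/B=o(1)$, we discard them by setting the corresponding $\B C_k$ to zero.

\textbf{Applying the rate constraints.}
Let $Z_k'$ be the report in segment $k$ under the overflow rule.
The lengths $\lambda_k$ of the retained values, together with the length $\lambda$ for the overflow symbol, have Kraft sum at most two.
The bounded variables $\min(\lambda_k,\lambda)$ and $N_k$, computed without the overflow rule, change in mean by at most $\lambda\omega(\delta)$ and $\ell\omega(\delta)$ when the law of the frame is changed.
Therefore, with $H'$ denoting entropy under $\mathsf P_i'$,
\begin{equation}\label{eq:newbudget}
H'(Z_k'\mid\Y_{k-1})\le\E_\theta\lambda_k+1+\lambda\omega(\delta),\qquad \E'N_k\le\E_\theta N_k+\ell\omega(\delta).
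\end{equation}

In an ordinary segment, the $d$ revealed samples amount to the projection of $\B w_k$ onto a fixed subspace of dimension $d$.
The matrix $\B C_k$ is the identity on that subspace and has no cross terms with its complement.
Condition on $\Y_{k-1}$ and on the projection, and apply Lemma~\ref{lem:cost} to the complementary part of $\B w_k$.
The convexity of $\B C\mapsto\tr\B C^2$ and the concavity and monotonicity of $F_2$ give
\[
\E'\tr\B C_k^2\le d+F_2\big(\E'N_k,H'(Z_k'\mid\Y_{k-1})\big).
\]
A concave homogeneous function is superadditive.
Summing over all ordinary segments and using~\eqref{eq:budget} and~\eqref{eq:newbudget}, we obtain
\begin{equation}\label{eq:total}
\frac1n\sum_k\E'\tr\B C_k^2\le\frac d\ell+F_2\Big(\rho,R+\frac{M+1}\ell\Big)+o(1)\le\rho\Lambda(R/\rho)+\frac{2\mu}\ell+o(1).
\end{equation}
Now combine~\eqref{eq:vt}, \eqref{eq:reduced}, \eqref{eq:total} and the first part of Lemma~\ref{lem:J}.
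Both $\mu/\ell$ and $\sqrt{\ell/K}$ are $O((\mu/K)^{1/3})$, which proves~\eqref{eq:general}.

For a point sampler and white $\phi_0$, we have $d=0$, and the measurements are coordinates of $\B w_k$.
With data-independent times, $\B C_k$ is bounded by the coordinate projection onto the scheduled times, which has rank at most $\rho\ell$.
The third part of Lemma~\ref{lem:J} multiplies~\eqref{eq:total} by $\rho+O(\ell/K)$ and gives~\eqref{eq:point}.
With adaptive times, Lemma~\ref{lem:cost} supplies a diagonal bound $\B D_k$ of trace at most $\rho\ell$.
The argument for~\eqref{eq:total}, with $F_1$ in place of $F_2$, gives
\[
\frac1n\sum_k\E'\tr\B C_k\le\rho(1-2^{-2R/\rho})+\frac{2\mu}\ell+o(1),
\]
and the second part of Lemma~\ref{lem:J} yields~\eqref{eq:adaptive}.\hfill$\square$

\end{document}
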